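# Rényi Information Combining: Quantum Side Information Is Bounded by a Classical Model at All Orders up to Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information combining asks how conditional entropies change when several random variables are processed together. For bits with finite-dimensional quantum side information and every Rényi order $0<\alpha\le4$, we reduce one direction of this problem to the classical case. Each bit is assigned classical side information that gives the same Rényi entropy. We prove that every function of any number of independent bits then has a sandwiched conditional entropy no larger than its classical value for $\alpha\in(0,2]\cup[3,4]$, and no smaller for $\alpha\in[2,3]$. A dual statement holds for every code over binary-input classical-quantum channels. In particular, the erasure bound conjectured by Hirche, Guan and Tomamichel holds on all of $(0,4]$, including the orders below $1/2$, where data processing fails. The main tool is an inequality that extends Heinävaara's trace identity from scalar to matrix coefficients. The range $\alpha>4$ as a whole and the conjectured BSC-PSC bound are not settled here.

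## I. Introduction

Iterative decoders, polar transforms and randomness extractors all apply a function to bits about which an observer has partial knowledge. Their analysis needs bounds on the entropy of the result. For the sum of two independent bits with classical side information, the extremal cases are the binary symmetric channel (BSC) [1] and the binary erasure channel (BEC). Hirche [2] established the corresponding statements for Rényi entropies.

The classical proofs condition on the value of the side information, which is not possible for a quantum system. Hirche and Reeb [3] conjectured optimal bounds for the von Neumann entropy. Hirche, Guan and Tomamichel [4] extended these conjectures to the sandwiched entropy $\widetilde H^\downarrow_\alpha$ and proved them for $\alpha=2$. Their chain rule also translates such bounds into bounds on $\bar H^\uparrow_{1/\alpha}$. The conjectured inequalities change direction at $\alpha=2$ and again at $\alpha=3$.

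In this work we show that the same sign pattern governs a much more general comparison. To a bit $X$ with quantum side information $B$ we attach classical side information $Y$, which depends only on that pair and on $\alpha$. For independent bits $X_1,\dots,X_n$ and any function $Z$ of them, we prove
$$\widetilde H^\downarrow_\alpha(Z|B_1\cdots B_n)\le H^H_\alpha(Z|Y_1\cdots Y_n),\qquad \alpha\in(0,2]\cup[3,4].$$
The inequality is reversed for $\alpha\in[2,3]$ and is an equality for $n=1$. Every classical combining bound in the matching direction therefore gives a quantum one. For $Z=X_1+X_2$ this proves [4, Conjecture V.6] for $0<\alpha\le4$, with [3, Conjecture VII.2] as the case $\alpha=1$. We also obtain the identity at $\alpha=3$ predicted in [4], a comparison for arbitrary codes, and a statement about dual codes on classical channels. The proofs are collected in the appendix.

**Previous results:** Our classical model comes from Heinävaara's tracial joint spectral measure. Write
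$$(\mathcal Hf)(v)=\int_0^1 f(tv)\,\frac{1-t}{t}\,dt .$$

**Theorem I.1** ([5, Theorem 1.4]). *For Hermitian matrices $P,Q$ there is a positive measure $\mu$ on $\mathbb R^2\setminus\{0\}$ such that*
$$\operatorname{Tr}(\mathcal Hf)(rP+sQ)=\int f(ra+sb)\,d\mu(a,b) \tag{1}$$
*for all real $r,s$ and all measurable $f$ with $f(0)=0$ and $f(v)/v$ locally integrable.*

If $P,Q\ge0$, then $\mu$ is supported in a bounded subset of $[0,\infty)^2$, see [5, Lemma 1.6] and [6, Proposition 2.2].

For $\alpha=1$ the resulting classical pair is the one behind Frenkel's formula for the relative entropy [7] and the $f$-divergences of [8]. Schmitt [6] made this connection explicit. These identities concern a single pair of matrices. Our subject is what happens when two noncommuting pairs meet in a tensor product. The idea of integrating eigenvalue counts along a matrix pencil, which we use below, is taken from [7].

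Two recent inequalities are related. Kumar and Meka [9, Theorem 9] bound $\operatorname{Tr}f(A+B)$ by a commutative expression when $f''$ is convex. Their bound points in the opposite direction to ours and does not preserve the entropies of the individual inputs. Nuradha et al. [10] show that the optimal error of binary testing is supermultiplicative under tensor products.

## II. Rényi entropies and classical models

All quantum systems are finite dimensional, logarithms are natural, and $\bar u=1-u$. For a classical-quantum state $\sum_x|x\rangle\langle x|\otimes\rho_x$, with $B$ restricted to the support of $\rho_B=\sum_x\rho_x$, we use
$$\widetilde H^\downarrow_\alpha(X|B)=\frac1{1-\alpha}\log\sum_x\operatorname{Tr}\Big(\rho_B^{\frac{1-\alpha}{2\alpha}}\rho_x\,\rho_B^{\frac{1-\alpha}{2\alpha}}\Big)^{\alpha},\qquad
\bar H^\uparrow_\beta(X|B)=\frac{\beta}{1-\beta}\log\operatorname{Tr}\Big(\sum_x\rho_x^\beta\Big)^{1/\beta}.$$
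For classical side information these are the Hayashi entropy $H^H_\alpha$ and the Arimoto entropy $H^A_\beta$. At order one they all denote the usual conditional entropy.

Let $P_0,P_1\ge0$, let $\mu$ be their measure from Theorem I.1, and let $\alpha>0$. We define $\pi^{(\alpha)}$ as the image of $\alpha(\alpha+1)(a+b)^\alpha\,d\mu$ under $u=a/(a+b)$. It is a finite measure on $[0,1]$. Taking $f(v)=|v|^\alpha$ in (1) gives
$$\operatorname{Tr}|rP_0+sP_1|^\alpha=\int|ru+s\bar u|^\alpha\,\pi^{(\alpha)}(du),\qquad r,s\in\mathbb R. \tag{2}$$
We write $u(0)=u$ and $u(1)=\bar u$.

**Definition II.1** (Model of a source). Given a classical-quantum state with binary $X$, put $P_x=\rho_B^{\frac{1-\alpha}{2\alpha}}\rho_x\,\rho_B^{\frac{1-\alpha}{2\alpha}}$. Its *model of order $\alpha$* is the classical pair $(X,Y)$ with $Y\sim\pi^{(\alpha)}$ and $\Pr(X=x|Y=u)=u(x)$.

Since $P_0+P_1=\rho_B^{1/\alpha}$, the measure $\pi^{(\alpha)}$ has mass one. Differentiating (2) at $r=s=1$ shows that $X$ keeps its distribution. Equation (2) also gives
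$$H^H_\alpha(X|Y)=\widetilde H^\downarrow_\alpha(X|B).$$

**Definition II.2** (Model of a channel). Given a binary-input classical-quantum channel $x\mapsto\sigma_x$ and $\beta>0$, put $\alpha=1/\beta$ and $P_x=\sigma_x^\beta$. Its *model of order $\beta$* is the classical channel $V(du|x)=u(x)^\alpha\,\pi^{(\alpha)}(du)$.

By (2), $V$ is normalized and satisfies $H^A_\beta(X|Y)=\bar H^\uparrow_\beta(X|B)$ for every input distribution.

## III. A trace inequality for two pairs

Our main technical result describes what becomes of (2) when $r$ and $s$ are replaced by matrices.

**Theorem III.1.** *Let $P,Q\ge0$ act on one space and $P',Q'\ge0$ on another. Let $\pi^{(\alpha)}$ be the measure of $(P,Q)$, and put*
$$E_\alpha=\operatorname{Tr}(P\otimes P'+Q\otimes Q')^\alpha-\int\operatorname{Tr}(uP'+\bar uQ')^\alpha\,\pi^{(\alpha)}(du).$$
*Then*
$$E_\alpha\le0\quad\text{for }\alpha\in(0,1]\cup[2,3],\qquad E_\alpha\ge0\quad\text{for }\alpha\in[1,2]\cup[3,4].$$
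*For $\alpha\in(0,4]\setminus\{1,2,3\}$, we have $E_\alpha=0$ if and only if $[P,Q]=0$ or $[P',Q']=0$.*

Because the second pair is arbitrary, the inequality can be applied to one tensor factor after another, as in the classical comparison of channels [11]. For pairs $P_{i,0},P_{i,1}\ge0$ and coefficients $r_x\ge0$, $x\in\{0,1\}^n$, define
$$L_\alpha(r)=\operatorname{Tr}\Big(\sum_xr_x\bigotimes_iP_{i,x_i}\Big)^\alpha,\qquad
R_\alpha(r)=\int\Big(\sum_xr_x\prod_iu_i(x_i)\Big)^\alpha\prod_i\pi_i^{(\alpha)}(du_i).$$

**Corollary III.2.** *We have $L_\alpha(r)\le R_\alpha(r)$ for $\alpha\in(0,1]\cup[2,3]$, and $L_\alpha(r)\ge R_\alpha(r)$ for $\alpha\in[1,2]\cup[3,4]$. Equality holds if at most one of the pairs is noncommuting.*

## IV. Information combining with quantum side information

We now state the comparison for sources and for channels.

**Theorem IV.1** (Arbitrary combining operations). *Let $(X_i,B_i)$, $i=1,\dots,n$, be independent bits with quantum side information and arbitrary priors. Let $(X_i,Y_i)$ be independent copies of their models of order $\alpha$. Let $Z$ be a finite-valued, possibly randomized, function of $X^n$. For $\alpha\in(0,2]\cup[3,4]$,*
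$$\widetilde H^\downarrow_\alpha(Z|B^n)\le H^H_\alpha(Z|Y^n).$$
*The reverse inequality holds for $\alpha\in[2,3]$. Equality holds if the two conditional states of $B_i$ commute for all but at most one $i$.*

**Theorem IV.2** (Arbitrary codes). *Let $X^n$ have any distribution on $\{0,1\}^n$. Let $B^n$ be its output under a product of binary-input classical-quantum channels, and $Y^n$ its output under the product of their models of order $\beta$. For $\beta\in[\frac14,\frac13]\cup[\frac12,\infty)$,*
$$\bar H^\uparrow_\beta(X^n|B^n)\ge H^A_\beta(X^n|Y^n).$$
*The reverse inequality holds for $\beta\in[\frac13,\frac12]$.*

At $\beta=1$, no code carries more Holevo information over a binary-input channel than it carries Shannon information over the model, although the two channels have the same capacity.

### A. The BEC bound

Put $\delta=2^{1-\alpha}$ and $K_i=e^{(1-\alpha)H_i}$, and define
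$$b_\alpha(H_1,H_2)=\frac1{1-\alpha}\log\Big(\delta+\frac{(K_1-\delta)(K_2-\delta)}{1-\delta}\Big),\qquad b_1(H_1,H_2)=H_1+H_2-\frac{H_1H_2}{\log2}.$$
This is the value attained by erasure channels. It is the expression in [4, Conjecture V.6], with the additive $\delta$ read inside the logarithm.

**Theorem IV.3** (BEC bound). *Let $(X_1,B_1)$ and $(X_2,B_2)$ be independent bits with quantum side information and arbitrary priors. For $\alpha\in(0,2]\cup[3,4]$,*
$$\widetilde H^\downarrow_\alpha(X_1+X_2|B_1B_2)\le b_\alpha(H_1,H_2),\qquad H_i=\widetilde H^\downarrow_\alpha(X_i|B_i), \tag{3}$$
$$\bar H^\uparrow_{1/\alpha}(X_2|X_1+X_2,B_1B_2)\ge H_1+H_2-b_\alpha(H_1,H_2),\qquad H_i=\bar H^\uparrow_{1/\alpha}(X_i|B_i). \tag{4}$$
*Both inequalities are reversed for $\alpha\in[2,3]$. Erasure channels with uniform inputs attain equality for all $H_1,H_2\in[0,\log2]$.*

### B. Special case: $\alpha=3$

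At $\alpha=3$ both directions hold, so Theorem IV.1 is an identity for every combining operation. For the sum of two bits it reads
$$\widetilde H^\downarrow_3(X_1+X_2|B_1B_2)=-\frac12\log\Big[\frac14+\frac43\Big(e^{-2H_1}-\frac14\Big)\Big(e^{-2H_2}-\frac14\Big)\Big],$$
where $H_i=\widetilde H^\downarrow_3(X_i|B_i)$. An equality of this kind was anticipated in [4, Section V-A].

### C. Pure states and dual codes

The dual of the BSC with crossover probability $p\in(0,\frac12)$ is the pure state channel (PSC) with overlap $\theta=1-2p$ [12], [13]. Its model of order one is explicit. In the variable $\tau=2u-1$ it is $V_p(d\tau|x)=(1+(-1)^x\tau)\,m(d\tau)$, where
$$m(d\tau)=\frac{1-\theta^2}{2}\Big[\delta_{-1}(d\tau)+\delta_{1}(d\tau)+\frac{\theta^2\,\mathbf 1_{|\tau|<1}\,d\tau}{(1-\theta^2+\theta^2\tau^2)^{3/2}}\Big]. \tag{5}$$
Its capacity is the binary entropy $h(p)$. Combining Theorem IV.2 with the duality of [12], [13] gives a statement in which no quantum system appears.

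**Proposition IV.4.** *Let $C$ be a binary linear code of length $n$. Send a uniform word $X$ of $C$ through the BSC$(p)$, with output $Y$. Send a uniform word $X'$ of $C^\perp$ through $V_p$, with output $Y'$. Then*
$$I(X';Y')\ge n\,h(p)-H(X|Y).$$

Suppose a sequence of linear codes has rate tending to the capacity of the BSC and equivocation $o(n)$. Then the dual codes have rate tending to the capacity of $V_p$ and equivocation $o(n)$ on $V_p$.

### D. Conjecture for general $\alpha$

We have not been able to prove the following.

**Conjecture IV.5.** *In the setting of Theorem III.1, $E_\alpha\ge0$ for all $\alpha>4$.*

Together with the classical bound of [2], it would give the remaining orders of [4, Conjecture V.6]. Our argument stops at $\alpha=4$ because the integral in (11) below diverges there whenever both pairs are noncommuting.

## V. Conclusions

For binary variables and orders up to four, quantum side information can be replaced, one system at a time, by classical side information of equal entropy. The replacement changes the entropy of every combined variable in a known direction. The optimality of erasure channels and the identities at $\alpha=2$ and $\alpha=3$ all follow from this fact. The BSC-PSC conjecture [4, Conjecture V.5] concerns the other direction. Deriving it from the present comparison would require an upper bound on $|E_\alpha|$.

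## Appendix A: Proof of the trace inequality

For Hermitian $N$, let $n_+(N)$ be the number of its positive eigenvalues and $N_+$ its positive part. For $D>0$ define
$$\Gamma(N,D)=\operatorname{Tr}\big(D^{-1/2}ND^{-1/2}\big)_+=\int_0^\infty n_+(N-tD)\,dt. \tag{6}$$
The second equality follows from Sylvester's law of inertia. We need two properties of $\Gamma$.

- **Congruence.** For invertible $G$, we have $\Gamma(G^\dagger NG,G^\dagger DG)=\Gamma(N,D)$, again by Sylvester's law.
- **Pinching.** If $D=\bigoplus_jD_j$ and $N$ has diagonal blocks $N_{jj}$, then $\Gamma(N,D)\ge\sum_j\Gamma(N_{jj},D_j)$. To see this, restrict the maximum in $\operatorname{Tr}F_+=\max_{0\le T\le1}\operatorname{Tr}TF$ to block-diagonal $T$.

The first lemma writes a function of $M$ in terms of $\Gamma$, using an auxiliary matrix $A$ that we are free to choose.

**Lemma A.1.** *For $A>0$ and $M\ge0$ on the same space,*
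$$\int_0^1\log\det(1+tM)\,dt=\int_0^\infty\big[\Gamma(A-c,A)-\Gamma(A-c,A+cM)\big]\frac{dc}{c}.$$

*Proof.* By (6),
$$\Gamma(A-c,A+cM)=\int_0^1n_+\big((1-t)A-c(1+tM)\big)\,dt,$$
since the matrix is negative definite for $t\ge1$.

Fix $t<1$. The integrand counts the eigenvalues $\ell_j$ of $(1-t)(1+tM)^{-1/2}A(1+tM)^{-1/2}$ that exceed $c$. Let $\ell_j^0$ be the corresponding eigenvalues for $M=0$. With both lists in decreasing order, $M\ge0$ gives $\ell_j^0\ge\ell_j>0$. The difference of the two counts is therefore nonnegative, and its integral against $dc/c$ is
$$\sum_j\log\frac{\ell_j^0}{\ell_j}=\log\det(1+tM).$$
Tonelli's theorem completes the proof. ∎

From now on $P,Q\ge0$, $\mu$ is their measure from Theorem I.1, and $A=P+Q$. Restricting to the support of $A$ changes none of the traces involved, so we assume $A>0$. The next lemma identifies the slices of $\mu$ along the lines $a+b=c$.

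**Lemma A.2.** *There is a measurable family of finite positive measures $\kappa_c$ on $[0,1]$ such that*
$$\int F\,d\mu=\int_0^\infty\!\!\int F(cu,c\bar u)\,\kappa_c(du)\,\frac{dc}{c} \tag{7}$$
*for all measurable $F\ge0$. Moreover, for almost every $c$,*
$$\Gamma(A-c,\,rP+sQ)=\int\frac{\kappa_c(du)}{ru+s\bar u}\qquad\text{for all }r,s>0. \tag{8}$$

*Proof.* Let $\chi$ be continuously differentiable with compact support in $(0,\infty)$, and put $f(v)=(v\chi(v))'$. Then $\mathcal Hf(v)=0$ for $v\le0$. For $v>0$, integration by parts gives
$$\mathcal Hf(v)=\int_0^v\Big(\frac1c-\frac1v\Big)f(c)\,dc=\int_0^v\chi(c)\,\frac{dc}{c}.$$
Applying (1) to the matrix $A-t(rP+sQ)$ yields
$$\int_0^\infty\chi(c)\,n_+\big(A-c-t(rP+sQ)\big)\frac{dc}{c}=\int f\big(a+b-t(ra+sb)\big)\,d\mu .$$

We integrate this over $t>0$. Only $t\le1/\min(r,s)$ contributes. The function $f$ is bounded, and the integrand on the right vanishes unless $a+b\ge\min\operatorname{supp}\chi$. That set has finite measure, because $\int(a+b)\,d\mu=\frac12\operatorname{Tr}A$. So Fubini's theorem applies, and (6) gives
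$$\int_0^\infty\chi(c)\,\Gamma(A-c,rP+sQ)\,\frac{dc}{c}=\int\chi(a+b)\,\frac{a+b}{ra+sb}\,d\mu .$$

The case $r=s=1$ shows that the image of $\mu$ under $a+b$ has density $\Gamma(A-c,A)/c$. Disintegrating $\mu$ over $a+b$ gives (7), with $\kappa_c$ of mass $\Gamma(A-c,A)$.

Since $\chi$ is arbitrary, (8) holds for almost every $c$ when $r,s$ are fixed. It therefore holds for almost every $c$ simultaneously for all rational $r,s>0$. Both sides are continuous in $(r,s)$, which proves the claim. ∎

The only inequality in the argument is the following one.

**Lemma A.3.** *Let $c$ satisfy (8). For all matrices $R,S>0$ on a second space,*
$$\Gamma\big((A-c)\otimes1,\;P\otimes R+Q\otimes S\big)\ge\int\operatorname{Tr}(uR+\bar uS)^{-1}\,\kappa_c(du).$$
*Equality holds for $R=S=1$.*

*Proof.* Choose an invertible $G$ with $G^\dagger RG=\operatorname{diag}(r_j)$ and $G^\dagger SG=\operatorname{diag}(s_j)$. Put $w_j=(G^\dagger G)_{jj}>0$.

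Congruence by $1\otimes G$ turns the first argument of $\Gamma$ into $(A-c)\otimes G^\dagger G$ and the second into $\bigoplus_j(r_jP+s_jQ)$. By pinching and (8), the left-hand side is at least
$$\sum_jw_j\,\Gamma(A-c,\,r_jP+s_jQ)=\int\sum_j\frac{w_j}{r_ju+s_j\bar u}\,\kappa_c(du).$$
Since $(uR+\bar uS)^{-1}=G\operatorname{diag}\big((r_ju+s_j\bar u)^{-1}\big)G^\dagger$, the integrand equals $\operatorname{Tr}(uR+\bar uS)^{-1}$. For $R=S=1$ we can take $G=1$, and pinching loses nothing. ∎

**Proof of Theorem III.1.** Put $M=P\otimes P'+Q\otimes Q'$. By the definition of $\pi^{(\alpha)}$,
$$E_\alpha=\operatorname{Tr}M^\alpha-\alpha(\alpha+1)\int\operatorname{Tr}(aP'+bQ')^\alpha\,d\mu .$$

*Step 1: a resolvent inequality.* Let $g(v)=v/(1+v)$ for $v\ge0$. Integration by parts gives $\mathcal Hg(v)=\int_0^1\log(1+tv)\,dt$. Apply Lemma A.1 with the auxiliary matrix $A\otimes1$. This choice preserves the two-term structure, because
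$$A\otimes1+cM=P\otimes(1+cP')+Q\otimes(1+cQ').$$
Use Lemma A.3 with equality on the first $\Gamma$-term and as an inequality on the second. With (7) this gives
$$\operatorname{Tr}\mathcal Hg(M)\le\int_0^\infty\!\!\int\operatorname{Tr}\big[1-(1+cuP'+c\bar uQ')^{-1}\big]\,\kappa_c(du)\,\frac{dc}{c}=\int\operatorname{Tr}g(aP'+bQ')\,d\mu .$$
Rescaling $P'$ and $Q'$, we obtain for all $\lambda>0$
$$\Delta(\lambda):=\int\operatorname{Tr}g\big(\lambda(aP'+bQ')\big)\,d\mu-\operatorname{Tr}\mathcal Hg(\lambda M)\ge0. \tag{9}$$

*Step 2: integer orders.* For a positive integer $k$,
$$\operatorname{Tr}M^k=\sum_w\operatorname{Tr}w(P,Q)\,\operatorname{Tr}w(P',Q'),$$
where $w$ runs over the words of length $k$ in two letters. Comparing coefficients in (2) shows that $\int u^j\bar u^{k-j}\,\pi^{(k)}(du)$ is the average of $\operatorname{Tr}w(P,Q)$ over the words containing $P$ exactly $j$ times. The second term of $E_k$ is thus the same sum, with each $\operatorname{Tr}w(P,Q)$ replaced by this average.

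For $k\le3$, words with the same letter counts are cyclic shifts of each other. Hence $E_1=E_2=E_3=0$.

For $k=4$, only the words with two letters of each kind contribute to $E_4$. Four of them have trace $\xi=\operatorname{Tr}P^2Q^2$ and two have trace $\eta=\operatorname{Tr}PQPQ$. Since $\|[P,Q]\|_2^2=2(\xi-\eta)$,
$$E_4=4\xi\xi'+2\eta\eta'-\tfrac16(4\xi+2\eta)(4\xi'+2\eta')=\tfrac13\,\|[P,Q]\|_2^2\,\|[P',Q']\|_2^2 . \tag{10}$$

*Step 3: non-integer orders.* Let $k<\alpha<k+1$ with $k\in\{0,1,2,3\}$, and put
$$g_k(v)=g(v)-\sum_{j=1}^k(-1)^{j-1}v^j=\frac{(-1)^kv^{k+1}}{1+v}.$$
Because $E_1=E_2=E_3=0$, replacing $g$ by $g_k$ does not change $\Delta$. Euler's beta integral gives
$$\int_0^\infty g_k(\lambda v)\,\lambda^{-\alpha-1}d\lambda=\frac{\pi\,v^\alpha}{\sin\pi\alpha}.$$
The function $g_k$ has constant sign, so Tonelli's theorem applies to each of the two terms of $\Delta$, and both integrals are finite. The result is
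$$E_\alpha=-\alpha(\alpha+1)\,\frac{\sin\pi\alpha}{\pi}\int_0^\infty\Delta(\lambda)\,\lambda^{-\alpha-1}\,d\lambda . \tag{11}$$
Together with (9), this gives all the claimed signs.

*Step 4: equality.* If $P'$ and $Q'$ commute, diagonalize them and apply (2) to get $E_\alpha=0$. By (2), the second term of $E_\alpha$ equals
$$\iint(uu'+\bar u\bar u')^\alpha\,\pi^{(\alpha)}(du)\,\pi'^{(\alpha)}(du'),$$
where $\pi'^{(\alpha)}$ is the measure of $(P',Q')$. So $E_\alpha$ is symmetric in the two pairs, and it also vanishes when $P$ and $Q$ commute.

If neither pair commutes, then $E_4>0$ by (10). Expanding $g$ gives $\Delta(\lambda)=E_4\lambda^4/20+O(\lambda^5)$, so the integral in (11) is strictly positive. ∎

**Proof of Corollary III.2.** We use induction on $n$. The case $n=1$ is (2). For $n>1$, the operator in $L_\alpha(r)$ has the form $P_{1,0}\otimes P'+P_{1,1}\otimes Q'$ with $P',Q'\ge0$. Apply Theorem III.1. For each $u_1$, the operator $u_1P'+\bar u_1Q'$ is again a nonnegative combination of products, now with $n-1$ factors, so the induction hypothesis applies.

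If at most one pair is noncommuting, treat that pair last. Every step is then an equality. ∎

## Appendix B: Proofs of the combining bounds

**Proof of Theorem IV.1.** Let $T_z(x)=\Pr(Z=z|X^n=x)$, and take $P_{i,x}$ as in Definition II.1. Since $\rho_{B^n}$ is a product state, for $\alpha\ne1$ we have
$$\widetilde H^\downarrow_\alpha(Z|B^n)=\frac{\log\sum_zL_\alpha(T_z)}{1-\alpha},\qquad H^H_\alpha(Z|Y^n)=\frac{\log\sum_zR_\alpha(T_z)}{1-\alpha}.$$
The claims follow from Corollary III.2 and the sign of $1-\alpha$.

For order one, keep $P_{i,x}=\rho_{i,x}$ fixed and let $\alpha\in(1,2)$. By (2), $L_\alpha(r)=R_\alpha(r)$ whenever $r$ is a product over the coordinates. This applies to the constant function $r=\mathbf 1$. Therefore
$$\frac{\sum_zL_\alpha(T_z)-L_\alpha(\mathbf 1)}{\alpha-1}\ge\int\frac{\sum_zp(z|u)^\alpha-1}{\alpha-1}\prod_i\pi_i^{(\alpha)}(du_i),$$
where $p(z|u)=\sum_xT_z(x)\prod_iu_i(x_i)$.

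Let $\alpha\downarrow1$. The left-hand side tends to $-H(Z|B^n)$. The integrand on the right converges uniformly. Also $\pi_i^{(\alpha)}\to\pi_i^{(1)}$ in total variation, by dominated convergence. So the right-hand side tends to $-H(Z|Y^n)$. The equality case passes to the limit as well. ∎

**Proof of Theorem IV.2.** Let $q$ be the distribution of $X^n$, let $\alpha=1/\beta$, and take $P_{i,x}=\sigma_{i,x}^\beta$. For $\beta\ne1$,
$$\bar H^\uparrow_\beta(X^n|B^n)=\frac{\log L_\alpha(q^\beta)}{\alpha-1},\qquad H^A_\beta(X^n|Y^n)=\frac{\log R_\alpha(q^\beta)}{\alpha-1},$$
and Corollary III.2 applies.

For $\beta=1$, keep $P_{i,x}=\sigma_{i,x}$ fixed and let $\alpha\in(1,2)$. Let $q^{(x)}$ equal $q(x)$ at the point $x$ and zero elsewhere. This is a product function, so
$$L_\alpha(q)-\sum_xL_\alpha(q^{(x)})\ge R_\alpha(q)-\sum_xR_\alpha(q^{(x)}).$$
Divide by $\alpha-1$ and let $\alpha\downarrow1$ as before. This gives $H(X^n|B^n)\ge H(X^n|Y^n)$. ∎

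**Proof of Theorem IV.3.** By Theorem IV.1, it suffices to prove (3) for the classical models. This is the bound of [2], and we include a short proof for our range of orders.

Put $\tau_i=2Y_i-1$ and
$$\varphi(\tau)=\frac{(1+\tau)^\alpha+(1-\tau)^\alpha-2}{2^\alpha-2}=\sum_{k\ge1}c_k\tau^{2k},\qquad c_k=\frac{2}{2^\alpha-2}\binom{\alpha}{2k}.$$
At $\alpha=1$ we use the limit $c_k=1/(2k(2k-1)\log2)$. In all cases $\sum_kc_k=1$. We have
$$\mathbb E\,\varphi(\tau_i)=\frac{K_i-\delta}{1-\delta},$$
where the right-hand side is read as $1-H_i/\log2$ at $\alpha=1$. The same formula holds for $X_1+X_2$, with $\tau_1\tau_2$ in place of $\tau_i$.

For $\alpha\in(0,2]\cup[3,4]$, all $c_k$ are nonnegative. Both $\tau_1^{2k}$ and $\tau_2^{2k}$ are nonincreasing in $k$, so Chebyshev's sum inequality gives
$$\varphi(\tau_1\tau_2)\ge\varphi(\tau_1)\varphi(\tau_2).$$

For $\alpha\in[2,3]$, we have $c_k\le0$ for $k\ge2$. Thus $\varphi(\tau)=\tau^2(1+\psi(\tau))$ with
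$$\psi(\tau)=\sum_{k\ge2}|c_k|\,(1-\tau^{2k-2})\ge0.$$
Since $\psi(\tau_1\tau_2)\le\psi(\tau_1)+\psi(\tau_2)$, we get $\varphi(\tau_1\tau_2)\le\varphi(\tau_1)\varphi(\tau_2)$.

Take expectations and use independence. The entropy is a decreasing function of $\mathbb E\varphi$ at every order, so (3) and its reverse follow. For erasure channels with uniform inputs, $\tau_i\in\{0,\pm1\}$ and equality holds.

To prove (4) we use the change of state from the chain rule of [4, Lemma V.1]. Let $P_{i,x}$ be $\rho_{i,x}^{1/\alpha}$, rescaled by a factor independent of $x$ so that $A_i=P_{i,0}+P_{i,1}$ satisfies $\operatorname{Tr}A_i^\alpha=1$. Define new sources by $\rho'_{i,x}=A_i^{(\alpha-1)/2}P_{i,x}A_i^{(\alpha-1)/2}$. Substitution in the definitions gives $\widetilde H^\downarrow_\alpha(X_i|B_i)_{\rho'}=H_i$ and
$$\bar H^\uparrow_{1/\alpha}(X_2|X_1+X_2,B_1B_2)_\rho=H_1+H_2-\widetilde H^\downarrow_\alpha(X_1+X_2|B_1B_2)_{\rho'}.$$
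Now apply (3) to $\rho'$. The map $\rho\mapsto\rho'$ sends erasure channels with uniform inputs to channels of the same kind, which gives the equality case. ∎

**Proof of Proposition IV.4.** Let $\sigma_x$ be the projector onto $\sqrt{1-p}\,|0\rangle+(-1)^x\sqrt p\,|1\rangle$. Let $m$ be the law of $\tau=2u-1$ under $\pi^{(1)}/2$. For $|\gamma|\le1$, equation (2) gives
$$\int|\tau-\gamma|\,m(d\tau)=\operatorname{Tr}\Big|\frac{1-\gamma}{2}\sigma_0-\frac{1+\gamma}{2}\sigma_1\Big|=\sqrt{1-\theta^2+\theta^2\gamma^2}.$$
Half the second derivative in $\gamma$ is the density in (5). The one-sided first derivatives at $\gamma=\pm1$ give the two atoms. Hence $V_p$ is the model of order one.

Let $E$ be a vector of $n$ independent Bernoulli$(p)$ bits. The PSC maps a word $x$ to the vector $\sum_e(-1)^{x\cdot e}\sqrt{\Pr(E=e)}\,|e\rangle$. Averaging its projector over $x\in C^\perp$ removes all matrix entries $(e,e')$ with $e+e'\notin C$. What remains is one rank-one block for each coset of $C$, with eigenvalue equal to the probability of that coset. The Holevo information is therefore
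$$H(E+C)=n\,h(p)-H(E\,|\,E+C)=n\,h(p)-H(X|Y).$$
By Theorem IV.2 with $\beta=1$, it is at most $I(X';Y')$. ∎
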